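# Controllability of Finite Sets of Fuzzy States: A Counting Criterion and a Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

*Abstract*— Cao, Ying, and Chen proved that a set of fuzzy states of a max-min fuzzy discrete event system is the reachable set of a state feedback controller exactly when suitable successors can be selected at all of its states. We determine, for finite sets, when the search for such a selection can be avoided. If all events have the same uncontrollable degree, we replace it by a counting condition that can be tested in nearly linear time. For arbitrary degrees, only one degree has to be chosen at each of certain critical states, and the problem is polynomial when the numbers of crisp states and events are both bounded. In contrast, it is NP-complete for every fixed list of event degrees that are not all equal, even a list of two. With an unbounded number of events, it is NP-complete already for three crisp states. We also characterize when the states visited by a finite-valued controllable fuzzy language form a controllable set.

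## I. INTRODUCTION

A discrete event system (DES) under state feedback is restricted by disabling events according to its current state [1]. For a crisp DES, it is easy to recognize the sets of states that can be obtained in this way. Such a set must be closed under uncontrollable events, and each of its members must be reachable without leaving it [2].

Fuzzy DESs were introduced by Lin and Ying [3] to describe systems whose states and transitions are vague. Their event-based control was developed by Cao and Ying [4] and by Qiu [5]. Later work includes algorithms for supremal controllable sublanguages [6] and control for simulation equivalence [7]. A state feedback framework that allows events to be enforced was studied in [8].

The present paper concerns the state-based theory of Cao, Ying, and Chen [9]. There a controller may enable an event to an intermediate degree, so one event at one state can have many outcomes. The controllability theorem [9, Theorem 2] says that a set $P$ is the reachable set of some closed loop if and only if outcomes can be selected so as to stay in $P$ and reach all of $P$. This condition quantifies over essentially the same choices as the controller itself. For finite $P$, the selection is left in [9] to a graph search, with no bound on its cost. That paper also asks for a necessary and sufficient condition under which the states visited by a controllable fuzzy language form a controllable set. We know of no later work that removes the selection or determines its complexity.

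In graph terms, the selection asks for a spanning arborescence with at most one arc of each color. Color-constrained arborescence problems are NP-complete in general [10], [11], and are solvable by network flows in acyclic graphs [10]. Neither fact settles our problem. The graphs of a fuzzy DES have cycles, but they are far from arbitrary, because events commute with the action of the controller.

Our aim is to use this structure to strengthen the controllability theorem for finite sets. We prove the following.

1) The selection can be replaced by a count, together with the choice of one uncontrollable degree at each *critical* state (Theorem 2). If all events have the same degree, no choice remains (Corollary 1).

2) Controllability is decidable, and a controller can be found, in time nearly linear in $|P|$ when there are no critical states. Polynomial time suffices for arbitrary degrees when the numbers of crisp states and events are bounded (Theorem 3).

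3) For every fixed list of event degrees, with the number of crisp states unrestricted, the problem is polynomial if the degrees are equal and NP-complete otherwise (Theorem 4). With an unrestricted number of events, three crisp states suffice for NP-completeness (Theorem 5).

4) The question from [9] on fuzzy languages has a corresponding answer for languages with finitely many membership values (Theorem 6).

Section II recalls the model, and Section III introduces slots and assignments. The counting criterion is given in Section IV and the hardness results in Section V. Section VI treats fuzzy languages, and Section VII concludes. The proofs are collected in the Appendix.

## II. BACKGROUND IN FUZZY DISCRETE EVENT SYSTEMS

### A. The Model

We use the model of [9], omitting its tildes. Let $n$ be the number of crisp states. A *fuzzy state* is a nonzero vector in $[0,1]^n$, and $Q$ is the set of all fuzzy states. A *plant* $G$ has an initial state $q_0\in Q$ and a finite nonempty set $E$ of *events*, which are $n\times n$ matrices over $[0,1]$. Write $\wedge$ for minimum and $\vee$ for maximum. For $a\in E$ and $\alpha\in[0,1]$, put
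$$(q\circ a)_j=\bigvee_i (q_i\wedge a_{ij}),\qquad (\alpha\cdot q)_j=\alpha\wedge q_j .$$
These operations commute: $(\alpha\cdot q)\circ a=\alpha\cdot(q\circ a)$.

Let $R(G)$ be the set of nonzero vectors $q_0\circ\omega$ with $\omega\in E^*$. Their coordinates are entries of $q_0$ or of events, so
$$|R(G)|\le (n^2|E|+n)^n .$$

### B. State Feedback

Each event $a$ has an *uncontrollable degree* $u(a)\in[0,1]$, or simply *degree*. Put $D=\{u(a):a\in E\}$ and $d_0=\min D$.

A *fuzzy state feedback controller* (FSFC) is a map $f$ with $f(q)(a)\in[u(a),1]$ for all $q\in Q$ and $a\in E$. In the closed loop $G^f$, the event $a$ takes $q$ to $f(q)(a)\cdot(q\circ a)$. The transition is undefined if this vector is zero. Let $R(G^f)$ be the set of states reachable from $q_0$ in $G^f$. By commutation, each of them has the form $\alpha\cdot r$ with $r\in R(G)$. In particular, $R(G^f)$ is finite whenever $f$ takes finitely many values.

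We call $P$ *controllable* if $P=R(G^f)$ for some FSFC $f$. For nonempty sets this agrees with the terminology of [9], by the following result.

*Theorem 1 ([9, Theorem 2]):* A nonempty set $P\subseteq Q$ equals $R(G^f)$ for some FSFC $f$ if and only if one can select, for each $q\in P$, a set $C(q)$ of pairs $(a,p)\in E\times P$ such that:

1) each $(a,p)\in C(q)$ satisfies $p=\alpha\cdot(q\circ a)$ for some $\alpha\ge u(a)$;
2) each event $a$ occurs at most once in $C(q)$, and does occur if $u(a)>0$ and $q\circ a\ne0$;
3) every state of $P$ is reachable from $q_0$ along selected pairs.

From now on, $P$ is finite and contains $q_0$, and $P^\circ=P\setminus\{q_0\}$. The *controllability problem* is to decide whether $P$ is controllable, given the plant, the degrees, and a list of $P$. All input numbers are rational. Our algorithms only compare these numbers, and we count a comparison as one step.

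## III. SLOTS AND SPANNING ASSIGNMENTS

The *height* of a vector $q$ is $h(q)=\bigvee_i q_i$. For $p,r\in Q$, write $p\preceq r$ if $p=\alpha\cdot r$ for some $\alpha$. Write $p\prec r$ if in addition $p\neq r$.

*Lemma 1:* Let $p,p',q,r\in Q$, $a\in E$, and $d\in[0,1]$.

1) $h(q\circ a)\le h(q)$.
2) $p\preceq r$ if and only if $p=h(p)\cdot r$. The relation $\preceq$ is a partial order, and $p\prec r$ implies $h(p)<h(r)$.
3) If $p,p'\preceq r$ and $h(p)\le h(p')$, then $p\preceq p'$.
4) $p=\alpha\cdot r$ for some $\alpha\ge d$ if and only if either $p=r$, or $p\prec r$ and $h(p)\ge d$.

*Proof:* See Appendix I. ∎

*Definition 1:* A *slot* of $P$ is a pair $s=(q,a)\in P\times E$ with $q\circ a\ne0$. Its *origin* is $q$, its *product* is $r(s)=q\circ a$, and its *degree* is $u(s)=u(a)$. The slot *serves* $p\in Q$ if
$$p=r(s),\qquad\text{or}\qquad p\prec r(s)\ \text{ and }\ h(p)\ge u(s). \tag{1}$$

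By Lemma 1, a slot serves exactly the states to which a controller can direct it. We call $P$ *invariant* if every slot of positive degree serves some state of $P$. This is the notion of a controllable invariant set in [9, Section VII].

*Definition 2:* An *assignment* is an injective map $\sigma$ from $P^\circ$ to the slots of $P$ such that $\sigma(p)$ serves $p$ for every $p$. The origin of $\sigma(p)$ is the *parent* of $p$. The assignment is *spanning* if the parent map has no cycle, so that iterating it always leads to $q_0$.

The next lemma is a convenient restatement of Theorem 1.

*Lemma 2:* $P$ is controllable if and only if it is invariant and has a spanning assignment.

*Proof:* See Appendix I. ∎

## IV. A COUNTING CRITERION FOR CONTROLLABILITY

In this section we show that the identity of the assigned slots is irrelevant. Only their degrees matter, and most of these can be computed.

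Consider the graph on $P$ with an arc $q\to p$ whenever $q\circ a=p$ for some event $a$. Its strongly connected components are the *components* of $P$. A slot serving $p$ is *inner* for $p$ if its origin lies in the component of $p$, and *outer* for $p$ otherwise.

A *labeling* is a map $\lambda:P^\circ\to D$. For $p\in P^\circ$ and $d\in D$, let $S(p,d)$ be the set of slots of degree $d$ that serve $p$ and are outer for $p$. Put
$$U_\lambda(p,d)=\begin{cases}\{p'\in P^\circ: p\prec p',\ \lambda(p')=d\},&\text{if } h(p)\ge d,\\ \emptyset,&\text{otherwise,}\end{cases}$$
and define the *surplus*
$$\Delta_\lambda(p,d)=|S(p,d)|-|U_\lambda(p,d)| .$$
The surplus depends only on the labels of states higher than $p$.

*Definition 3:* The *entries* of $\lambda$ are $q_0$ and the states $p\in P^\circ$ with $\Delta_\lambda(p,\lambda(p))>0$. A *$\lambda$-arc* is a pair $q\to p$ within one component such that $p\in P^\circ$ and $q\circ a=p$ for an event $a$ of degree $\lambda(p)$. The labeling is *connecting* if every state of $P$ is reachable from an entry along $\lambda$-arcs.

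*Definition 4:* A state $p\in P^\circ$ is *critical* if $p=q\circ a$ for some $q\neq p$ in the component of $p$ and some event $a$ with $u(a)>d_0$. A labeling is *greedy* if every noncritical $p\in P^\circ$ satisfies
$$\lambda(p)=\max\big(\{d_0\}\cup\{d\in D:\Delta_\lambda(p,d)>0\}\big). \tag{2}$$

Let $k$ be the number of critical states. Once they are labeled, (2) determines the other labels in order of decreasing height. Hence there are exactly $|D|^k$ greedy labelings. We can now state the criterion.

*Theorem 2:* For a finite set $P\subseteq Q$ containing $q_0$, the following are equivalent.

1) There is an FSFC $f$ with $R(G^f)=P$.
2) $P$ is invariant and has a connecting labeling.
3) $P$ is invariant and has a connecting greedy labeling.

*Proof:* See Appendix I. ∎

When $k=0$, there is a single labeling to test. This happens if all components are singletons, and also if all events have the same degree. In the latter case the criterion takes a simple form.

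*Corollary 1:* Suppose that every event has degree $d$. For $p\in P^\circ$, let $\rho(p)$ be the number of slots that serve $p$ from outside its component. Let $\nu(p)$ be the number of $p'\in P^\circ$ with $p\prec p'$ if $h(p)\ge d$, and let $\nu(p)=0$ otherwise. Then $P$ is controllable if and only if it is invariant and every component not containing $q_0$ has a state $p$ with
$$\rho(p)>\nu(p). \tag{3}$$

*Proof:* See Appendix I. ∎

*Example 1:* Let $q_0=[1,0]$, and let the only event $a$ exchange the two coordinates and have degree $0$. Take
$$P_1=\{[1,0],[0,1],[0,0.5]\}.$$
This set is invariant, and each of its states is reachable inside $P_1$ under some controller. However, $\{[0,0.5]\}$ is a component whose state has $\rho=\nu=1$. So $P_1$ is not controllable, and the crisp criterion fails even here.

In $P_2=P_1\cup\{[0.5,0]\}$, the two states of height $0.5$ form one component, and $[0.5,0]$ has $\rho=1$ and $\nu=0$. Thus $P_2$ is controllable.

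*Example 2:* Consider the waste water plant and the eight-element set $P$ of [9, Examples 1 and 2], with the states numbered as there. The set is invariant, and $D=\{0,0.1,1\}$. The only component with more than one state is $\{q_6,q_7\}$, and only $q_6$ is critical. Choose $\lambda(q_6)=1$. Then (2) gives the label $1$ to $q_1,q_2,q_7$, the label $0.1$ to $q_4,q_9$, and the label $0$ to $q_3$. Every state is an entry, so $P$ is controllable.

Theorem 2 leads to two algorithms. Put $M=|P||E|$, and let $w$ be the number of $\preceq$-maximal elements of $P$.

*Theorem 3:* One can decide whether $P$ is controllable, and if so tabulate a controller on $P\times E$, within either of the following bounds:

1) $O\big(|D|^k\,Mn(n+\log M)\big)$ steps;
2) $|P|^{w|D|}|D|^w$ times a polynomial in the input size.

Moreover, for fixed $n$ and $|E|$ the controllability problem is solvable in polynomial time, whatever the degrees.

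*Proof:* See Appendix I. ∎

## V. HARDNESS FOR UNEQUAL DEGREES

We now show that the choices left by Theorem 2 cannot be made efficiently in general, unless $\mathrm P=\mathrm{NP}$. We also use the Exponential Time Hypothesis (ETH). By [12], it implies that 3-SAT with $m$ clauses has no $2^{o(m)}$-time algorithm.

*Theorem 4:* Fix rational numbers $d_1,\dots,d_\ell\in[0,1]$. Restrict the controllability problem to plants with $\ell$ events having these degrees and with any number of crisp states.

1) If $d_1=\dots=d_\ell$, the problem is solvable in polynomial time.
2) Otherwise it is NP-complete. Under ETH, it then has no algorithm running in time $2^{o(|P|)}$ times a polynomial in the input size.

*Proof:* See Appendix I. ∎

*Remark 1:* Part 2) covers the classical setting of one fully controllable and one fully uncontrollable event. Since $k\le|P|$, it also shows that under ETH the factor $|D|^k$ in Theorem 3 cannot be replaced by $2^{o(k)}$. Furthermore, suppose that for some fixed unequal degrees the failure of controllability always had a certificate checkable in polynomial time, as it does in Corollary 1. Then NP would equal coNP.

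The plants used for Theorem 4 have many crisp states. This can be avoided if more events are allowed.

*Theorem 5:* Fix $n\ge3$ and rational numbers $0\le d<d'\le1$. The controllability problem is NP-complete for plants with $n$ crisp states and any number of events, each of degree $d$ or $d'$.

*Proof:* See Appendix I. ∎

Thus the last assertion of Theorem 3 needs both of its bounds, unless $\mathrm P=\mathrm{NP}$.

## VI. STATES VISITED BY A CONTROLLABLE FUZZY LANGUAGE

A *nonempty fuzzy sublanguage* of the plant is a map $\mathcal K:E^*\to[0,1]$ such that $\mathcal K(\epsilon)=1$ and
$$\mathcal K(\omega a)\le\mathcal K(\omega)\wedge h(q_0\circ\omega a)$$
for all $\omega\in E^*$ and $a\in E$. It is *controllable* if also
$$\mathcal K(\omega)\wedge u(a)\wedge h(q_0\circ\omega a)\le\mathcal K(\omega a). \tag{4}$$
Let $R(\mathcal K)$ be the set of nonzero vectors $\mathcal K(\omega)\cdot(q_0\circ\omega)$.

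A sufficient condition for $R(\mathcal K)$ to be controllable is given in [9, Theorem 4], and an exact condition is requested in [9, Section VIII]. The following result supplies one when $\mathcal K$ takes finitely many values. This includes every language generated by a finite max-min automaton.

*Theorem 6:* Let $\mathcal K$ be a controllable nonempty fuzzy sublanguage with finitely many values.

1) $R(\mathcal K)$ is controllable if and only if it has a connecting greedy labeling. If all degrees are equal, this holds if and only if each component of $R(\mathcal K)$ not containing $q_0$ has a state satisfying (3).
2) For two events with any fixed unequal rational degrees, deciding whether $R(\mathcal K)$ is controllable is NP-hard. This holds even if the input includes a list of $R(\mathcal K)$ and a deterministic finite automaton with outputs that computes $\mathcal K$.

*Proof:* See Appendix I. ∎

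*Remark 2:* The condition in 1) is not automatic. In Example 1, let $\mathcal K(a)=\mathcal K(aa)=1$ and $\mathcal K(aaa)=0.5$, and let $\mathcal K$ vanish on longer strings. Then $\mathcal K$ is controllable, but $R(\mathcal K)=P_1$ is not.

## VII. CONCLUSION

For finite sets of fuzzy states, the selection in the controllability theorem of [9] can be reduced to a count and one choice of degree per critical state. With equal degrees no choice remains. With any fixed list of unequal degrees the problem is NP-complete.

Two cases are not settled here. We give no counting criterion for infinite sets, which can arise when a controller takes infinitely many values. We also leave open the complexity for exactly two crisp states and an unbounded number of events. One crisp state is easy, since then all components are singletons, and three are covered by Theorem 5.

## APPENDIX I
## PROOFS

*Proof of Lemma 1:* Part 1) is immediate from the definition of $\circ$.

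If $p=\alpha\cdot r$, then $h(p)=\alpha\wedge h(r)$. Since $h(r)\cdot r=r$, we get $p=h(p)\cdot r$. In particular, $h(p)=h(r)$ forces $p=r$. Together with $\alpha\cdot(\beta\cdot r)=(\alpha\wedge\beta)\cdot r$, this gives 2).

For 3), we have $h(p)\cdot p'=(h(p)\wedge h(p'))\cdot r=p$.

For 4), note that $\alpha\cdot r$ equals $r$ if $\alpha\ge h(r)$ and has height $\alpha$ otherwise. Conversely, take $\alpha=1$ or $\alpha=h(p)$. ∎

*Proof of Lemma 2:* Let $P=R(G^f)$. A slot of positive degree gives a defined closed-loop transition, whose target lies in $P$. So $P$ is invariant. Take a breadth-first tree of the closed loop, and assign to each $p\in P^\circ$ the slot by which the tree enters $p$. Each slot has at most one closed-loop target, so this is a spanning assignment.

Conversely, let $P$ be invariant and let $\sigma$ be spanning. Choose $f$ so that each slot $\sigma(p)$ leads to $p$, and each unassigned slot of positive degree leads to some state of $P$. Disable the unassigned slots of degree $0$, and give $f$ the value $1$ everywhere else. The closed loop cannot leave $P$, and it reaches every state through its chain of parents. ∎

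Two observations prepare the proof of Theorem 2.

*Lemma 3:*

1) If a slot $s$ serves distinct states $p,p'$ with $h(p)\le h(p')$, then $p\prec p'$ and $h(p)\ge u(s)$. In particular, no slot serves two states of the same height.
2) A slot serving $p\in P$ whose origin is higher than $p$ is outer for $p$. An inner slot for $p$ has product $p$.
3) If $p$ lies on a cycle of the parent map of an assignment $\sigma$, then $\sigma(p)$ is inner for $p$.

*Proof:* Part 3) of Lemma 1 gives $p\prec p'\preceq r(s)$. Hence $p\neq r(s)$, and 1) follows from (1).

Height does not increase along arcs, so it is constant on components. If a slot $s$ serves $p$ and its origin has height $h(p)$, then $h(r(s))=h(p)$, and hence $r(s)=p$. This proves 2).

A parent is at least as high as its child, so height is constant on a cycle of the parent map. By the preceding paragraph, each state on the cycle is the product of its assigned slot. Hence the cycle lies in one component. ∎

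*Lemma 4:* Let $\lambda$ be a labeling, $p\in P^\circ$, and $d\in D$. Suppose that distinct slots $\sigma(p')$ have been given to all $p'\in P^\circ$ with $h(p')>h(p)$, where $\sigma(p')$ serves $p'$ and has degree $\lambda(p')$. Then exactly $\Delta_\lambda(p,d)$ slots of $S(p,d)$ have not been given to any of these states.

*Proof:* It suffices to show, for each such $p'$, that $\sigma(p')\in S(p,d)$ if and only if $p'\in U_\lambda(p,d)$.

If $\sigma(p')\in S(p,d)$, then $\lambda(p')=d$, and Lemma 3 gives $p\prec p'$ and $h(p)\ge d$. Conversely, let $p'\in U_\lambda(p,d)$. Then $p\prec p'\preceq r(\sigma(p'))$ and $h(p)\ge d$, so $\sigma(p')$ serves $p$. It has degree $d$. Its origin has height at least $h(p')>h(p)$, so it is outer for $p$. ∎

*Proof of Theorem 2:* Clearly 3) implies 2).

Assume 2), and let $\lambda$ be connecting. Choose a forest of $\lambda$-arcs that spans $P$ and whose roots are the entries. We define $\sigma$ in order of decreasing height, with $u(\sigma(p))=\lambda(p)$.

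- If $p\ne q_0$ is a root, then $\Delta_\lambda(p,\lambda(p))>0$. By Lemma 4, some slot of $S(p,\lambda(p))$ has not been given to a higher state. Give it to $p$.
- Otherwise, let $q\to p$ be the forest arc entering $p$. Give $p$ a slot $(q,a)$ with $q\circ a=p$ and $u(a)=\lambda(p)$. This slot serves no higher state.

By Lemma 3, states of equal height receive different slots, so $\sigma$ is an assignment. A cycle of its parent map uses only inner slots. It therefore avoids the roots and lies in the forest, which is impossible. Hence $\sigma$ is spanning, and Lemma 2 gives 1).

Now assume 1). By Lemma 2, $P$ is invariant and has a spanning assignment. List $P^\circ$ in order of nonincreasing height. Choose a spanning assignment $\sigma$ whose sequence of degrees along this list is lexicographically greatest, and put $\lambda(p)=u(\sigma(p))$.

If $\sigma(p)$ is outer for $p$, it belongs to $S(p,\lambda(p))$ and is not given to a higher state. So $p$ is an entry by Lemma 4. If $\sigma(p)$ is inner, there is a $\lambda$-arc from the parent of $p$ to $p$. Following parents until the first entry shows that $\lambda$ is connecting.

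It remains to verify (2) at a noncritical $p$. If $\sigma(p)$ is outer, then $\Delta_\lambda(p,\lambda(p))>0$. If it is inner, its origin differs from $p$ because $\sigma$ is spanning, and so $\lambda(p)=d_0$. In both cases $\lambda(p)$ belongs to the set in (2).

Suppose that $\Delta_\lambda(p,d)>0$ for some $d>\lambda(p)$. We use an exchange argument of the kind familiar from greedy matching in convex bipartite graphs [13]. By Lemma 4, some $s\in S(p,d)$ is not given to a higher state. It is not given to $p$, since its degree is $d$. By Lemma 3, it is not given to another state of height $h(p)$ either.

Put $s'=\sigma(p)$, and reassign $s$ to $p$. If $s$ was assigned to a lower state $p'$, give $s'$ to $p'$. This is legitimate, because Lemma 3 yields
$$p'\prec p\preceq r(s'),\qquad h(p')\ge d>u(s').$$
Moreover, $s'$ is outer for $p'$, since its origin has height at least $h(p)>h(p')$.

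Every state whose slot changed now has an outer slot, so it lies on no cycle of the new parent map. Any such cycle would thus be a cycle of the old map. Hence the new assignment is spanning. Its degree sequence is lexicographically greater, a contradiction. This proves (2), and therefore 3). ∎

*Proof of Corollary 1:* There is only one labeling $\lambda$, and $\Delta_\lambda(p,d)=\rho(p)-\nu(p)$. The $\lambda$-arcs are all arcs inside components, except those entering $q_0$. So $\lambda$ is connecting exactly when every component contains an entry. Apply Theorem 2. ∎

*Proof of Theorem 3:* 1) Computing all products takes $O(Mn^2)$ steps. The *key* of a vector $r$ is the list of pairs $(r_i,i)$ in increasing order. We order vectors lexicographically by their keys. Sort $P$ and, for each event, the products of its slots. Binary search then gives the arcs on $P$, from which we obtain the components and the critical states.

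Suppose that $p$ has $j$ coordinates smaller than $h(p)$. Then $p\preceq r$ means that $r$ agrees with $p$ on these coordinates and is at least $h(p)$ on the others. Equivalently, the key of $r$ starts with the first $j$ pairs of the key of $p$, followed by a pair whose value is at least $h(p)$. Hence $\{r:p\preceq r\}$ is an interval of our order.

By (1), the slots of a given event that serve $p$ also form an interval of the sorted list. All these intervals are found by $O(M)$ binary searches. Their unions decide invariance. Their lengths, after subtracting the inner slots, give the numbers $|S(p,d)|$. So far we have used $O(Mn(n+\log M))$ steps.

For each labeling of the critical states, process $P^\circ$ in order of nonincreasing height. For each $d$, keep the processed states with label $d$ in a balanced search tree with subtree sizes. Each $|U_\lambda(p,d)|$ then requires at most one interval count. Since $|D|\le|E|$, computing the greedy labeling and testing whether it is connecting takes $O(Mn(1+\log M))$ steps.

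Given a connecting labeling, carry out the construction in the proof of Theorem 2, keeping the unused slots of each degree in a search tree. To find an outer slot for $p$, scan its interval and skip the inner slots. Each slot is inner for at most one state, so there are at most $M$ skips in all. Lemma 2 then gives the controller within the stated bound.

2) For each $p\in P$, fix a maximal element $\hat p\succeq p$ of $P$. By Lemma 1, at most $w$ states have any given height. Also, when $h(p')>h(p)$, we have $p\prec p'$ if and only if $p\preceq\widehat{p'}$.

Consider a labeling of the states above some height. Its *profile* records, for each maximal element $r$ and each $d\in D$, the number of labeled states $p'$ with $\widehat{p'}=r$ and label $d$. The profile determines all surpluses at the next height, and $\lambda$-arcs join only states of equal height.

We can therefore process the heights downward. We retain one labeling for each profile that is attained by a labeling connecting all states processed so far. There are at most $|P|^{w|D|}$ profiles, and each labeling has at most $|D|^w$ extensions to the next height. Together with Theorem 2, this proves the bound.

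Finally, if $P$ is controllable, each of its maximal elements lies below a member of $R(G)$. By Lemma 1, no two of them lie below the same member. We may thus reject whenever $w>(n^2|E|+n)^n$. Otherwise bound 2) is polynomial for fixed $n$ and $|E|$. ∎

Both hardness proofs start from the following graph. It is a variant of the encoding of satisfiability by paths that avoid forbidden sets of vertices, which goes back to Gabow, Maheshwari, and Osterweil [14].

Let $\varphi$ be a formula with $m\ge1$ clauses of three literals each, in variables $X_1,\dots,X_N$ that all occur. The acyclic graph $\Gamma$ has *junctions* $g_0,\dots,g_N$ and one vertex for each occurrence of a literal. From $g_{i-1}$ to $g_i$ there are two paths. One runs through the occurrences of $X_i$ and the other through those of $\neg X_i$. One of the two may be a single arc.

Let $C_j$ be the set of the three occurrences in clause $j$. Call a path from $g_0$ to $g_N$ *good* if it omits a vertex of every $C_j$. Reading the literals on a path as the false ones, we see that
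$$\varphi\text{ is satisfiable}\iff\Gamma\text{ has a good path}. \tag{5}$$
The graph has size $O(m)$, and every occurrence has one entering and one leaving arc.

In both reductions the end of the path is used to reach the vertices left out, a device that also appears in [11]. Membership in NP follows in both cases from Lemma 2.

*Proof of Theorem 4:* Part 1) follows from Theorem 3 with $k=0$. For 2), we first use just two events $a,b$, with $u(a)<u(b)$. Fix rational numbers
$$u(a)<\gamma<\beta<u(b).$$

*An auxiliary automaton.* Call each $C_j$, and each single junction, a *block*. At most three arcs leave the vertices of a block. Give them distinct numbers $\iota(e)\in\{1,2,3\}$. List the vertices of $\Gamma$ other than $g_N$ as $v_1,\dots,v_J$.

Let $V$ consist of the vertices of $\Gamma$, the arcs of $\Gamma$, the pairs $(v,1),(v,2),(v,3)$ for $v\ne g_N$, and new elements $z_1,\dots,z_J$. Define a partial deterministic automaton on $V$ by
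$$\begin{aligned}
&v\xrightarrow{a}(v,1)\xrightarrow{b}(v,2)\xrightarrow{b}(v,3) &&(v\ne g_N),\\
&(v,\iota(e))\xrightarrow{a}e\xrightarrow{a}v' &&(e=(v,v')\text{ an arc of }\Gamma),\\
&g_N\xrightarrow{b}z_1\xrightarrow{a}z_2\xrightarrow{a}\cdots\xrightarrow{a}z_J,\qquad z_i\xrightarrow{b}v_i &&(1\le i\le J).
\end{aligned}$$

Partition $V$ into the classes $C_j$, the classes $C_j\times\{i\}$ for $i=1,2,3$, and singletons. Let $\pi(x)$ be the class of $x$. Let $W$ consist of the classes and a new symbol $*$.

For $\xi\in W$ and $c\in\{a,b\}$, put $\xi c=\pi(x')$ if $x\xrightarrow{c}x'$ for some $x\in\xi$. Put $\xi c=*$ otherwise, and in particular when $\xi=*$. This is well defined. Only one member of $C_j\times\{i\}$ has an $a$-transition. In every other case, either no member of a class has a $c$-transition, or all members have one into a common class.

*The plant.* The crisp states form the disjoint union of $V$ and $W$. The matrix of $c\in\{a,b\}$ has the following entries:

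- on $V\times V$, the entry $(x,x')$ is $1$ if $x\xrightarrow{c}x'$, and is $\beta$ otherwise;
- on $W\times W$, the entry $(\xi,\xi c)$ is $\beta$;
- all remaining entries are $\gamma$.

Let $\langle x\rangle$ be the vector equal to $1$ at $x$, to $\beta$ on $V\setminus\{x\}$ and at $\pi(x)$, and to $\gamma$ elsewhere. Let $[\xi]$ equal $\beta$ on $V$ and at $\xi$, and $\gamma$ elsewhere. Let $\bot$ be the constant vector $\gamma$. Then $\beta\cdot\langle x\rangle=[\pi(x)]$, and direct multiplication gives
$$\langle x\rangle\circ c=\begin{cases}\langle x'\rangle,&\text{if }x\xrightarrow{c}x',\\ [\pi(x)c],&\text{if $x$ has no $c$-transition,}\end{cases}\qquad [\xi]\circ c=[\xi c],\qquad \bot\circ c=\bot .$$
Take $q_0=\langle g_0\rangle$ and
$$P=\{\langle x\rangle:x\in V\}\cup\{[C_1],\dots,[C_m],[*],\bot\}.$$

Every $a$-slot serves $\bot$. Every $b$-slot has a product of the form $\langle x\rangle$, $[*]$, or $\bot$. Hence $P$ is invariant. The slots serving $\langle x'\rangle$ correspond exactly to the transitions entering $x'$.

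We claim that the slots serving $[C_j]$ are exactly the three slots $(\langle e\rangle,a)$ in which $e$ enters a vertex of $C_j$. These do serve $[C_j]$, because $u(a)<\beta$. No $b$-slot serves it, because $\beta<u(b)$ and no $b$-slot has product $[C_j]$. An $a$-slot serving it has product $[C_j]$, or product $\langle v\rangle$ with $v\in C_j$. In either case its origin is $[\xi]$, or $\langle x\rangle$ with $x\in\xi$, for some $\xi$ with $\xi a=C_j$. This forces $\xi=\{e\}$ for an arc $e$ entering $C_j$. Since $[\{e\}]\notin P$, the claim follows.

*Correctness.* Suppose that $P$ has a spanning assignment. The chain of parents of $\langle g_N\rangle$ gives a simple path of the automaton from $g_0$ to $g_N$. It avoids the $z_i$, which can be reached only through $g_N$. It therefore traces a path of $\Gamma$. Each occurrence on this path is assigned the slot $(\langle e\rangle,a)$ of its entering arc $e$. One of the three such slots for $C_j$ is assigned to $[C_j]$, so the path is good.

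Conversely, take a good path. Make the following assignments.

- A vertex $v\neq g_0$ on the path receives $(\langle e\rangle,a)$, where $e$ is the arc of the path entering $v$.
- A vertex $v_i$ off the path receives $(\langle z_i\rangle,b)$.
- Each element of $V$ that is not a vertex of $\Gamma$ receives its unique entering transition.
- The state $[C_j]$ receives $(\langle e\rangle,a)$, where $e$ enters a vertex of $C_j$ off the path.
- The state $[*]$ receives $(q_0,b)$, and $\bot$ receives $([*],a)$.

These slots are distinct. Starting from $q_0$, they reach the path, then the $z_i$, then the other vertices of $\Gamma$, and then all remaining states. So the assignment is spanning.

By Lemma 2 and (5), $P$ is controllable exactly when $\varphi$ is satisfiable. Since $n$ and $|P|$ are $O(m)$, the ETH bound follows as well.

If $\ell>2$, give the further events distinct matrices whose first row is constant $\gamma$ and whose entries are all at most $\gamma$. They send every state of $P$ to $\bot$, so the argument is unchanged whatever their degrees. ∎

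*Proof of Theorem 5:* It suffices to treat $n=3$, since vectors and matrices can be padded with zeros.

*The plant.* Let $T=3m+2N$ be the number of arcs of $\Gamma$. Choose distinct rational numbers
$$d<\gamma<y_0<\dots<y_m<\beta_1<\dots<\beta_{T-2}<d'.$$
For the vertices $v$ of $\Gamma$, choose distinct rational numbers $x_v\in(\beta_{T-2},1]$ with $x_{g_N}=1$. Equal spacing gives numbers of polynomial length. Put $j(v)=j$ for $v\in C_j$, and $j(v)=0$ for junctions. Define *vertex states* and *arc states* by
$$\langle v\rangle=[1,x_v,y_{j(v)}],\qquad \langle v,v'\rangle=[1,x_v,x_{v'}]\quad((v,v')\text{ an arc}).$$

For each vertex $v$ and each $0\le j\le m$, introduce events
$$a_v=\begin{bmatrix}1&0&x_v\\0&1&0\\0&0&0\end{bmatrix},\quad c_j=\begin{bmatrix}1&0&y_j\\0&0&0\\0&1&0\end{bmatrix},\quad b_v=\begin{bmatrix}0&0&0\\0&0&0\\1&x_v&y_{j(v)}\end{bmatrix}.$$
The $a_v$ and $c_j$ have degree $d$, and the $b_v$ have degree $d'$. For $p=[p_1,p_2,p_3]$ we have
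$$p\circ a_v=[p_1,p_2,p_1\wedge x_v],\quad p\circ c_j=[p_1,p_3,p_1\wedge y_j],\quad p\circ b_v=p_3\cdot\langle v\rangle .$$

Let $Y$ be the set of third coordinates of the vertex and arc states. Note that $1\in Y$. Take $q_0=\langle g_0\rangle$, and let $P$ consist of:

- all arc states;
- all states $\alpha\cdot\langle v\rangle$ with $\alpha\in Y$, which include the vertex states;
- the states $\theta_{ij}=[\beta_i,\beta_i,y_j]$ for $1\le i\le T-2$ and $1\le j\le m$;
- the state $\bot=[\gamma,\gamma,\gamma]$.

Every state of $P$ has its third coordinate in $Y\cup\{\gamma\}$, so every $b_v$-slot has its product in $P$. Every other slot serves $\bot$. Hence $P$ is invariant.

We claim that the slots serving $\theta_{ij}$ are exactly the $T$ slots $(p,c_j)$ with $p$ an arc state. The product $r$ of a slot serving $\theta_{ij}$ must satisfy $r_1,r_2\ge\beta_i$ and $r_3=y_j$.

- For $a_v$, the condition $r_1\ge\beta_i$ gives $r_3\ge\beta_i>y_j$, which is impossible.
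- For $b_v$, the inequality $\beta_i<d'$ forces $r=\theta_{ij}$. This is impossible, because $h(r)\in Y\cup\{\gamma\}$.
- For $c_{j'}$, the conditions say that $j'=j$ and $p_1,p_3\ge\beta_i$. The last condition holds in $P$ exactly for the arc states.

Since $d<\beta_i$, these $T$ slots do serve $\theta_{ij}$, and the claim follows.

*Correctness.* Suppose that $P$ has a spanning assignment. Take an arc state whose head is $g_N$, and follow its chain of parents in the direction away from $q_0$. Stop at the first state with third coordinate $1$, which is again an arc state with head $g_N$. All states on the chain have height $1$. So they are vertex or arc states, and each is the product of its assigned slot.

No $b_v$ is used before we stop, since it would lower the height. An event $a_v$ preserves the second coordinate and can lead only to an arc state. An event $c_j$ leads to a vertex or arc state only when it takes $\langle v,v'\rangle$ to $\langle v'\rangle$ with $j=j(v')$.

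Thus the vertex states on the chain, followed by $g_N$, form a path of $\Gamma$ from $g_0$ to $g_N$. Each vertex of $C_j$ on this path uses one of the $T$ slots in the claim. The states $\theta_{ij}$ use $T-2$ of them. So at most two vertices of $C_j$ lie on the path, and the path is good.

Conversely, take a good path with last arc $(v^*,g_N)$. Make the following assignments.

- Each $\langle v,v'\rangle$ receives $(\langle v\rangle,a_{v'})$.
- For each arc $(v,v')$ of the path, $\langle v'\rangle$ receives $(\langle v,v'\rangle,c_{j(v')})$.
- For each $v$ off the path, $\langle v\rangle$ receives $(\langle v^*,g_N\rangle,b_v)$.
- For each state of the form $\alpha\cdot\langle v\rangle$ with $\alpha\in Y\setminus\{1\}$, fix one such representation. The state receives $(p,b_v)$, where $p$ is a vertex or arc state with $p_3=\alpha$.

Each of these slots is assigned to its own product, so they are distinct. For each $j\ge1$, at least $T-2$ of the slots in the claim remain, and we give them to the $\theta_{ij}$. Finally, give $(q_0,c_0)$ to $\bot$.

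Starting from $q_0$, these slots reach the path, then the other vertex states, then the other arc states, and then all lower states. So the assignment is spanning. Lemma 2 and (5) complete the proof. ∎

*Proof of Theorem 6:* 1) The set $R(\mathcal K)$ contains $q_0$. It is finite because $R(G)$ and the range of $\mathcal K$ are finite. By Theorem 2 and Corollary 1, it suffices to prove invariance. The calculation is the one used in [9, Lemma 3].

Let $(q,a)$ be a slot of positive degree, where $q=\mathcal K(\omega)\cdot(q_0\circ\omega)$. Put $r=q_0\circ\omega a$ and $\alpha=\mathcal K(\omega a)\vee u(a)$. Using $\mathcal K(\omega a)\le\mathcal K(\omega)\wedge h(r)$ and (4), we obtain
$$\alpha\cdot(q\circ a)=\big(\alpha\wedge\mathcal K(\omega)\wedge h(r)\big)\cdot r=\mathcal K(\omega a)\cdot r .$$
This vector is nonzero, since $\alpha>0$ and $q\circ a\neq0$. It therefore belongs to $R(\mathcal K)$, and the slot serves it.

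2) Take the two-event plant and the set $P$ from the proof of Theorem 4. We show that $P=R(\mathcal K)$ for a suitable $\mathcal K$, whether or not $\varphi$ is satisfiable.

Control the plant with one bit of memory, which records whether $\langle g_N\rangle$ has been visited. At $q\in P$, enable the event $c$ to the level

- $\gamma$, if $q\circ c\notin P$ or $(q,c)=([*],a)$;
- $\beta$, if the bit is set and $(q,c)=(\langle e\rangle,a)$ for an arc $e$ entering an occurrence;
- $1$, otherwise.

Levels below $1$ are applied only to $a$, so every level is at least $u(c)$. The system stays in $P$.

Up to its first visit to $\langle g_N\rangle$, the system can reach every $\langle x\rangle$ other than the $\langle z_i\rangle$. Afterwards it can reach each $\langle z_i\rangle$. From there it reaches each $\langle v_i\rangle$, each $\langle e\rangle$, and hence each $[C_j]$. It also reaches $[*]$ and $\bot$.

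Let $q_\omega$ be the state after the string $\omega$, and put $\mathcal K(\omega)=h(q_\omega)$. Then $\mathcal K$ is computed by an automaton with at most $2|P|$ states. We have $q_\omega=\alpha_\omega\cdot(q_0\circ\omega)$, where $\alpha_\omega$ is the least level applied along $\omega$ and $\alpha_\epsilon=1$. By Lemma 1, $q_\omega=\mathcal K(\omega)\cdot(q_0\circ\omega)$, and so $R(\mathcal K)=P$.

Also $\mathcal K(\epsilon)=1$, and heights do not increase along strings. If $\alpha$ is the level applied to $c$ after $\omega$, then
$$\mathcal K(\omega c)=\alpha\wedge\alpha_\omega\wedge h(q_0\circ\omega c)\ \ge\ u(c)\wedge\mathcal K(\omega)\wedge h(q_0\circ\omega c).$$
Thus $\mathcal K$ is a controllable fuzzy sublanguage, and $R(\mathcal K)$ is controllable exactly when $\varphi$ is satisfiable. ∎

## REFERENCES

[1] P. J. Ramadge and W. M. Wonham, "Modular feedback logic for discrete event systems," *SIAM J. Control Optim.*, vol. 25, no. 5, pp. 1202–1218, 1987.

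[2] Y. Li and W. M. Wonham, "Control of vector discrete-event systems I: The base model," *IEEE Trans. Autom. Control*, vol. 38, no. 8, pp. 1214–1227, 1993.

[3] F. Lin and H. Ying, "Modeling and control of fuzzy discrete event systems," *IEEE Trans. Syst., Man, Cybern. B*, vol. 32, no. 4, pp. 408–415, 2002.

[4] Y. Cao and M. Ying, "Supervisory control of fuzzy discrete event systems," *IEEE Trans. Syst., Man, Cybern. B*, vol. 35, no. 2, pp. 366–371, 2005.

[5] D. Qiu, "Supervisory control of fuzzy discrete event systems: A formal approach," *IEEE Trans. Syst., Man, Cybern. B*, vol. 35, no. 1, pp. 72–88, 2005.

[6] K. Schmidt and Y. Boutalis, "Computation of supremal controllable sublanguages and infimal controllable superlanguages for fuzzy discrete event systems," in *Proc. Mediterranean Conf. Control and Automation*, 2008.

[7] W. Deng and D. Qiu, "Supervisory control of fuzzy discrete event systems for simulation equivalence," arXiv:1610.02465.

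[8] F. Lin and H. Ying, "State-feedback control of fuzzy discrete-event systems," *IEEE Trans. Syst., Man, Cybern. B*, vol. 40, no. 3, pp. 951–956, 2010.

[9] Y. Cao, M. Ying, and G. Chen, "State-based control of fuzzy discrete-event systems," *IEEE Trans. Syst., Man, Cybern. B*, vol. 37, no. 2, pp. 410–424, 2007; arXiv:cs/0509099.

[10] P. S. Ardra, J. Babu, K. Kashyap, R. Krithika, S. K. Pallathumadam, and D. Rajendraprasad, "Arborescences and shortest path trees when colors matter," arXiv:2403.06580.

[11] K. Bérczi, T. Király, Y. Yamaguchi, and Y. Yokoi, "Rainbow arborescence conjecture," arXiv:2412.15457.

[12] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, vol. 63, no. 4, pp. 512–530, 2001.

[13] F. Glover, "Maximum matching in a convex bipartite graph," *Naval Res. Logist. Quart.*, vol. 14, no. 3, pp. 313–316, 1967.

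[14] H. N. Gabow, S. N. Maheshwari, and L. J. Osterweil, "On two problems in the generation of program test paths," *IEEE Trans. Softw. Eng.*, vol. SE-2, no. 3, pp. 227–231, 1976.
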